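# Universality in Total Variation for Spiked Tensor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider asymmetric rank-one spiked tensors of order $d\ge3$ with dimensions proportional to $N$. We assume that the spike is incoherent and that the noise entries are i.i.d. with zero mean, unit variance and finite fourth moment. We also assume that their law dominates a multiple of Lebesgue measure on some interval.

For every fixed signal-to-noise ratio above the threshold $\beta_s$ of the Gaussian theory, we construct an informative local maximum of the rank-one approximation objective. The joint law of its singular value and all $N$ coordinates of its singular vectors is within $o(1)$ **in total variation** of the law under Gaussian noise. For $d\ge5$, the whole $N\times N$ contraction matrix can be included. The same holds for the entire trajectory of any rotation-equivariant first-order method run for $N^{d/2-1-\epsilon}$ steps, at any signal strength and with no stability assumption. For matrices, this last statement can fail after one step.

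The main tool is a central limit theorem in total variation for adaptively chosen linear measurements of small leverage.

## 1 Introduction

The spiked tensor model [18] is a basic model for recovering low-rank structure from multi-way data. Goulart, Couillet and Comon [12] and Seddik, Guillaud and Couillet [20] used random matrix theory to compute the limiting singular value and alignments of an informative stationary point under Gaussian noise. Xiang and Zhang [22] extended these formulas to noise with a finite fourth moment, assuming that a suitable branch of stationary points exists.

Those results are laws of large numbers. Tests and confidence sets depend on much finer features of the estimator, and the behavior of an algorithm depends on its whole trajectory. We ask whether all of these features are universal at once.

Fix $d\ge3$. Let $N=n_1+\dots+n_d$ with $n_i/N\to c_i\in(0,1)$, and let $x_i\in\mathbb R^{n_i}$ be deterministic unit vectors. The model is
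$$
T=\beta\,x_1\otimes\cdots\otimes x_d+\frac1{\sqrt N}W .\tag{1.1}
$$
We write $T^G$ for the same tensor with standard Gaussian noise. The best rank-one approximation, which is the Gaussian maximum likelihood (ML) estimator, maximizes
$$
H(u)=T(u_1,\dots,u_d),\qquad u\in\mathbb S:=\mathbb S^{n_1-1}\times\dots\times\mathbb S^{n_d-1}.
$$
The stationary points of $H$ are the solutions of
$$
T(u_1,\dots,u_{i-1},\cdot,u_{i+1},\dots,u_d)=\lambda u_i\quad(i\in[d]),\qquad \lambda=H(u).\tag{1.2}
$$

### 1.1 Main Contributions

Suppose that the noise has a finite fourth moment and a continuous component, and that the spike is incoherent (Assumptions 1–3).

**The informative stationary point (Theorem 6.1).** For each fixed $\beta>\beta_s$ we select an informative local maximum $u_*$ by continuation from the spike, and prove that
$$
d_{\rm TV}\big((\lambda_*,u_*)(T),\ (\lambda_*,u_*)(T^G)\big)\longrightarrow0 .
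$$
The two models can therefore be coupled so that these stationary points are exactly equal with probability tending to one. For $d\ge5$, their contraction matrices can be made equal too. If the noise has $2d$ moments and $\beta$ exceeds a constant, $u_*$ is a global maximizer.

**Algorithms (Theorem 5.1).** A rotation-equivariant algorithm that adaptively reads at most $N^{d/2-\epsilon}$ linear functionals of $T$ has a universal transcript. This covers $N^{d/2-1-\epsilon}$ steps of power iteration, alternating least squares or gradient ascent, even when the iteration does not converge.

**An adaptive central limit theorem (Theorem 4.1).** Both results come from a statement about $n$ independent variables with four moments and a continuous component. Adaptive linear measurements cannot distinguish them from Gaussians while the leverage of each coordinate is below $n^{-1/2-\epsilon}$. The exponent $1/2$ is optimal. The leverage condition has to be checked only in the Gaussian model.

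We also give versions with fewer than four moments. For algorithms that use noisy contractions against delocalized vectors, Theorem 5.2 needs neither equivariance nor a continuous component.

### 1.2 Related work

The closest work on this model is [22]. It imposes no smoothness or incoherence condition, but at fixed $\beta$ it assumes the informative branch. It constructs a stationary point near the spike for $d=3$ and $\beta\ge CN^{1/4}$. Our proofs do not use its results.

Universality is also known for free and ground state energies [19, 23], and for the annealed complexity under strictly sub-Gaussian disorder with a Gaussian component [8]. These are statements about leading-order scalar quantities. Auddy and Yuan [1] studied estimation under heavy tails. With only four moments, the largest entry of $W/\sqrt N$ may diverge, and $\max H$ with it. This is why a local maximum is the right object in that setting.

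For iterations driven by random matrices, there are universality theorems for empirical averages, individual coordinates and smooth observables [4, 7, 9, 11, 13]. Jones and Pesenti [16] reach polynomially many steps for a form of power iteration. Dembo, Lubetzky and Zeitouni [10] compare laws of Langevin-type dynamics at the exponential scale. None of these gives closeness in total variation of the full trajectory.

For a *fixed* projection, Bubeck and Ganguly [6, Theorem 3] proved a high-dimensional entropic central limit theorem for laws with a spectral gap. It is the closest predecessor of Theorem 4.1, which allows adaptivity and heavy tails.

Several ingredients are borrowed. Exponential tilting and the Rademacher–Menshov dyadic decomposition are classical. Splitting off a smooth part of the noise follows Doeblin and Nummelin; see [3]. Our Gaussian input, Proposition 3.1, adapts the Kac–Rice analysis of [5] and the idea of following a critical point as the signal decreases [14]. See [15] for symmetric Gaussian tensors.

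### 1.3 Organization

Section 2 fixes notation. Section 3 states the assumptions and defines the branch. Sections 4–6 contain the main results, Section 7 outlines their proofs, and Section 8 lists open questions. Complete proofs are in Appendices A–D.

## 2 Preliminaries

### 2.1 Notation and Notions

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm of a matrix or tensor. For complex vectors, $z\cdot w=\sum z_iw_i$. The symbol $d_{\rm TV}(X,Y)$ denotes the total variation distance between the laws of $X$ and $Y$. "With high probability" (w.h.p.) means with probability tending to one. The constants $c,C>0$ may change from line to line.

### 2.2 Tensor contractions

A *contraction of order $k$* is obtained by inserting vectors into $d-k$ modes of $T$. It consists of at most $N^k$ linear functionals of $T$.

As in [20], $\Phi_d(T,u)$ is the symmetric $N\times N$ block matrix with zero diagonal blocks whose $(i,j)$ block is $T$ contracted with the $u_l$, $l\ne i,j$. On the tangent space $\bigoplus_iu_i^\perp$, the Riemannian Hessian is
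$$
\operatorname{Hess}H(u)[v,v]=v^\top\Phi_d(T,u)v-H(u)|v|^2 .
$$
A gradient or a Hessian–vector product costs a bounded number of contractions of order one.

### 2.3 Two standard estimates

**Lemma 2.1** (Matrix Chernoff bound [21]). *Let $A_i$ be independent $M\times M$ matrices with $0\preceq A_i\preceq\ell I$ and $\sum\mathbb EA_i\succeq\kappa I$. Then $\sum A_i\succeq\frac\kappa2I$ with probability at least $1-Me^{-\kappa/(8\ell)}$.*

**Lemma 2.2** (Lanczos method [17]). *Let $A$ be symmetric of size at most $N$, with extreme eigenvalues $\mu_-\le\mu_+$, and let $\xi$ be a standard Gaussian vector. With probability $1-O(1/N)$, the extreme Rayleigh quotients of $A$ on $\operatorname{span}(\xi,A\xi,\dots,A^K\xi)$ are within $(2\log N/K)^2(\mu_+-\mu_-)$ of $\mu_\pm$.*

## 3 Assumptions and the informative branch

**Assumption 1** (Moments). The entries of $W$ are i.i.d. from a fixed law with zero mean, unit variance and finite absolute moment of some order $\alpha\in(2,4]$.

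**Assumption 2** (Continuous component). This law dominates a positive multiple of Lebesgue measure on some interval.

**Assumption 3** (Incoherence). $\max_i\|x_i\|_\infty\le N^{-1/2+o(1)}$.

The relevant exponent is
$$
d_\alpha=d\,(1-2/\alpha),\qquad\text{so that }d_4=d/2 .
$$

For $s>0$, let $\gamma_i(s)$ be the positive root of $\gamma^2+s\gamma=c_i$, and set
$$
q_i(s)=\sqrt{\frac{s\gamma_i(s)}{c_i}}=\sqrt{1-\frac{\gamma_i(s)^2}{c_i}},\qquad
\lambda(s)=s+\sum_i\gamma_i(s),\qquad b(s)=\frac{s}{\prod_iq_i(s)} .
$$
Differentiation gives
$$
\lambda'(s)=1-\sum_i\frac{\gamma_i}{s+2\gamma_i},\qquad(\log b)'(s)=\frac{\lambda'(s)}s.\tag{3.1}
$$
The function $\lambda$ is strictly convex, with $\lambda'(0)=1-d/2<0$ and $\lambda'(\infty)=1$. Hence $\lambda$ and $b$ have a common minimizer $s_e$. Put $\lambda_e=\lambda(s_e)$ and $\beta_s=b(s_e)$. For $\beta>\beta_s$, let $s_\beta>s_e$ solve $b(s_\beta)=\beta$.

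The numbers $\lambda(s_\beta)$ and $q_i(s_\beta)$ are the limits in [20, 22], where $g_i=-\gamma_i$. For $d=3$ and equal dimensions, $\beta_s=2/\sqrt3$.

Let $H_b(u)=H(u)+(b-\beta)\prod_i\langle u_i,x_i\rangle$ be the objective at signal strength $b$. Let $\mathcal G_b(u)$ be the gradient step $u+h\operatorname{grad}H_b(u)$, normalized in each mode.

**Proposition 3.1** (Gaussian branch). *Fix $\beta>\beta_s$. There are constants $h,\Delta,\epsilon_0,c,C>0$ and $b_0>\dots>b_J=\beta$ with the following property. Define $\hat u$ by starting from $x$ and applying $\mathcal G_{b_0},\dots,\mathcal G_{b_J}$ in turn, each $\lceil\log^2N\rceil$ times. Under Gaussian noise, w.h.p.:*

1. *Exactly one stationary point $u^\circ$ has its value and alignments $\langle u_i^\circ,x_i\rangle$ within $\epsilon_0$ of $\lambda(s_\beta)$ and $q_i(s_\beta)$. They converge to these limits in probability.*
2. *The spectrum of $\operatorname{Hess}H(u^\circ)$ lies in $[-C,-\Delta]$.*
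3. *$|\mathcal G_\beta^{\,t}(\hat u)-u^\circ|\le e^{-c(\log^2N+t)}$ for all $t\ge0$.*

*Proof.* See Appendix C.

**Definition 3.2.** For any tensor $T$, let $u_*(T)$ be the stationary point within distance $N^{-2d}$ of $\hat u$ if there is exactly one, and $x$ otherwise. Put $\lambda_*=H(u_*)$.

This rule does not depend on the noise law. It uses the spike to select a branch, so it is not an algorithm for finding the spike.

## 4 A central limit theorem for adaptive measurements

A *measurement scheme* for $W\in\mathbb R^n$ chooses vectors $p_1,p_2,\dots$ and receives the answers $\langle p_j,W\rangle$. Each choice, and the decision to stop, is a measurable function of the earlier answers and an independent random seed. The number of steps is bounded. The *transcript* consists of the seed and the answers. The *measured space* is $E=\operatorname{span}(p_j)$.

Let $n\ge3$ and
$$
W_i=U_i+\sigma_iG_i,\qquad|\mathbb EW_i|\le\tfrac1n,\quad|\mathbb EW_i^2-1|\le\tfrac1n,\quad\mathbb E|W_i|^\alpha\le\Lambda.\tag{4.1}
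$$
Here the pairs $(U_i,\sigma_i)\in\mathbb R\times[0,1]$ are independent, and $G$ is a standard Gaussian vector independent of them. Put $S=\operatorname{diag}(\sigma_i)$.

Given $\ell,\kappa\in(0,1]$, call a transcript *admissible* if
$$
\|t\|_\infty^2\le\ell|t|^2\quad\text{and}\quad t^\top(\mathbb ES^2)\,t\ge\kappa|t|^2\qquad\text{for all }t\in E .
$$
The first condition says that the *leverages*, the diagonal entries of the orthogonal projection onto $E$, are at most $\ell$.

**Theorem 4.1.** *Assume (4.1) with $\alpha\in(2,4]$. For every measurement scheme, the transcripts for the inputs $W$ and $G$ satisfy*
$$
d_{\rm TV}\le\mathbb P(\text{the transcript of }G\text{ is not admissible})+C(\log n)^2\sqrt{n\ell^{\alpha/2}/\kappa},
$$
*where $C$ depends only on $\alpha$ and $\Lambda$.*

*Proof.* See Appendix A.

The bound does not depend on the number of rounds of adaptivity.

## 5 Universality of algorithms

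Let $\mathcal O$ be the group of tuples $(O_1,\dots,O_d)$ of orthogonal matrices with $O_ix_i=x_i$. It acts on tensors mode by mode. A scheme applied to $T$ is *isotropic* if, under Gaussian noise, the law of its measured space is invariant under $\mathcal O$.

Suppose an algorithm forms its vectors from the spike, fresh Gaussian vectors and earlier contractions, using linear combinations whose coefficients depend on inner products. Rotating $T$ and the Gaussian vectors then rotates the whole run, so the algorithm is isotropic. Examples are power iteration, alternating least squares, gradient ascent and the Lanczos method, started uniformly at random or at the spike.

**Theorem 5.1.** *Under Assumptions 1–3, consider an isotropic scheme making at most $M\ge1$ measurements. Its transcripts for $T$ and $T^G$ satisfy*
$$
d_{\rm TV}\le N^{o(1)}\big(M/N^{d_\alpha}\big)^{\alpha/4},
$$
*uniformly over the scheme and over $\beta\ge0$. In particular, for fixed $\epsilon>0$, the distance tends to zero if the scheme uses at most $N^{d_\alpha-k-\epsilon}$ contractions of order $k$.*

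The next result allows entrywise nonlinearities and discrete noise.

**Theorem 5.2.** *Assume only Assumption 1, with $\alpha=4$. Suppose an algorithm adaptively requests at most $K$ contractions of order one, against unit vectors with $\|v\|_\infty^2\le\mu/N$. Suppose each coordinate of each answer is perturbed by an independent $\mathcal N(0,\sigma^2/N)$ variable, where $0<\sigma\le1$. Then its transcripts for $T$ and $T^G$ satisfy*
$$
d_{\rm TV}\le C\mu^{d-1}\sigma^{-3}K^{3/2}N^{1-d/2}\log^2N .
$$

The order of the contractions allowed by Theorem 5.1 is essentially optimal.

**Proposition 5.3.** *Let $d\ge2$, $1\le k<d$ and $x_i=n_i^{-1/2}(1,\dots,1)$. Consider one contraction of order $k$ against the spike, and its total variation distance from the Gaussian counterpart.*

1. *If $k\ge d/2$, the distance stays bounded away from zero for every bounded standardized noise law with nonzero third moment.*
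2. *If $k>d_\alpha$, the distance tends to one for some law satisfying Assumptions 1 and 2.*

*Proofs.* See Appendix B.

For $d=2k$ the leverage in this example is of order $n^{-1/2}$, where $n=\prod n_i$. So the leverage exponent in Theorem 4.1 is optimal for $\alpha=4$. The case $d=2$, $k=1$ is one step of matrix power iteration.

## 6 Universality of the informative stationary point

Let $\mathcal J_k(T)$ consist of $\lambda_*$, $u_*$ and all contractions of $T$ against $u_*$ of order at most $k$. Thus $\mathcal J_2$ contains $\Phi_d(T,u_*)$.

**Theorem 6.1.** *Under Assumptions 1–3, fix $\beta>\beta_s$ and an integer $1\le k<d_\alpha$.*

1. *W.h.p., $u_*$ is a local maximum and the spectrum of $\operatorname{Hess}H(u_*)$ lies in $[-C,-c]$. Moreover $\lambda_*\to\lambda(s_\beta)$ and $\langle u_{*,i},x_i\rangle\to q_i(s_\beta)$ in probability.*
2. *$d_{\rm TV}\big(\mathcal J_k(T),\mathcal J_k(T^G)\big)\to0$.*
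3. *Suppose also that the noise has a finite moment of order $2d$ and that $\beta\ge\beta_0(d,c_1,\dots,c_d)$. Then w.h.p. $u_*$ is the global maximizer of $H$, unique up to signs.*

The case $k=1$ needs only $\alpha>2d/(d-1)$.

**Corollary 6.2.** *Under Assumptions 1–3 with $\alpha=4$, fix $\beta>\beta_s$.*

1. *Write $u_{*,i}=m_ix_i+\sqrt{1-m_i^2}\,\theta_i$ with $\theta_i\perp x_i$. Up to $o(1)$ in total variation, the $\theta_i$ are uniform on the unit spheres of $x_i^\perp$, independent of each other and of $(\lambda_*,m_1,\dots,m_d)$.*
2. *If $d\ge5$, the matrix $\Phi_d(T,u_*)$ is universal in total variation, jointly with $(\lambda_*,u_*)$. Hence so are all its eigenvalues and eigenvectors.*
3. *Let $d\ge3$ and $\epsilon>0$. The two models can be coupled so that the largest eigenvalues of their contraction matrices on the tangent space differ by at most $N^{-1+\epsilon}$ w.h.p.*

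*Proofs.* See Appendix D.

The precision in the last statement is finer than the Tracy–Widom scale $N^{-2/3}$.

**Remark.** Some smoothness is needed for Theorem 6.1(2). Under Rademacher noise, $u_*$ takes finitely many values, so the distance tends to one.

## 7 Proof Sketch for Main Theorems

### 7.1 Theorem 4.1

Given a transcript, the measurement directions are fixed. Fourier inversion then writes its likelihood ratio as an average of $e^{F(z)}$, where $F$ is the non-Gaussian part of the cumulant generating function. The real part of $z$ is the projection of the input onto $E$. The imaginary part is the Fourier variable.

Under the Gaussian law, $z$ is the endpoint of a conformal martingale. Since $F$ is holomorphic, $F(z)$ is also the endpoint of a martingale. The scheme may point each new direction along $\nabla F$, but it cannot use a direction twice. A dyadic decomposition turns this into a bound on the quadratic variation that loses only logarithms.

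### 7.2 Theorem 6.1

Polylogarithmically many contractions approximate $u_*$ to superpolynomial accuracy and certify a gap in the Hessian. By Theorem 5.1, the certificate is also produced under non-Gaussian noise. Finally, the law of the exact stationary point is smooth on a scale much larger than the approximation error, so this error is invisible in total variation.

## 8 Concluding Remarks

Under our assumptions, every test or confidence set based on $(\lambda_*,u_*)$ has the same asymptotic error probabilities as under Gaussian noise. The dependence between the stationary point and the noise, the main difficulty in [22], is handled by the single martingale estimate behind Theorem 4.1.

Three questions remain open. Proposition 5.3 concerns contractions against the spike, and we do not prove that Corollary 6.2(2) fails for $d=3,4$. We do not know the largest number of gradient steps for which universality holds. Finally, we identify $u_*$ with the global maximizer only above a constant $\beta_0$, which we have not optimized.

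# APPENDIX

## A Proof of Theorem 4.1

Condition on the seed. Discard measurements in the span of earlier ones and apply Gram–Schmidt. The scheme then asks orthonormal vectors $v_1,\dots,v_M$ and receives $y_j=\langle v_j,W\rangle$. Here $v_j$ is a function of $y_1,\dots,y_{j-1}$, and $M$ is a stopping time. Let $V=V(y)$ be the matrix with rows $v_j$. For Gaussian input, $y$ has the standard Gaussian density $\varphi$ on the set of completed transcripts of each length.

We may assume $M\ge1$. Admissible transcripts have $M\le n\ell$, so we may also assume $\ell\ge1/n$. Put
$$
L=\log n,\quad\omega=\tfrac\alpha2-1\in(0,1],\quad\varepsilon=n\ell^{\alpha/2},\quad m=n\ell L,\quad a=10\sqrt{\ell L}.
$$
The claim is trivial unless $L^4\varepsilon\le c_0\kappa$, where the small constant $c_0$ is chosen after all other constants. Under this condition, for admissible transcripts,
$$
\tfrac1n\le\ell\le\varepsilon\le\kappa,\qquad ML\le m,\qquad m\ell\le m\ell^\omega=L\varepsilon\le c_0\kappa,\qquad a^2\le100c_0.\tag{A.1}
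$$

**Step 1: Truncation.** Let $U_i'=U_i\mathbf 1\{|U_i|\le1/a\}$ and $W'=U'+SG$. By Jensen's inequality, $\mathbb E|U_i|^\alpha\le\Lambda$. Hence
$$
\mathbb P(W\ne W')\le n\Lambda a^\alpha\le CL^2\varepsilon,
$$
and it suffices to treat $W'$. We also have
$$
|\mathbb EW_i'|\le\tfrac1n+\Lambda a^{\alpha-1},\qquad|\mathbb EW_i'^2-1|\le\tfrac1n+\Lambda a^{\alpha-2}.
$$

Let $\psi_i(z)=\mathbb Ee^{zW_i'}$, and consider the convex set $\mathcal D=\{z\in\mathbb C:|\Re z|\le2a,\ |z|\le c_1\}$. Since $2+\omega\le\alpha$, we have $\mathbb E|W_i'|^{2+\omega}e^{2a|W_i'|}\le C$. Together with $|e^w-1|\le2|w|^\omega e^{|\Re w|}$, this gives
$$
|\psi_i''(z)-1|\le C(|z|+a)^\omega\qquad(z\in\mathcal D).
$$
By integration, $|\psi_i'(z)|+|\psi_i(z)-1|\le C(|z|+a)$. For $c_1$ small, $r_i(z)=\log\psi_i(z)-z^2/2$ is therefore holomorphic near $\mathcal D$, and
$$
|r_i''(z)|\le C(|z|+a)^\omega\le\tfrac14.\tag{A.2}
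$$
Define $F(z)=\sum_ir_i(z_i)$ on $\mathcal D^n$. Then $\mathbb Ee^{z\cdot W'}=e^{z\cdot z/2+F(z)}$, $F(0)=0$, and
$$
|\nabla F(0)|^2\le CL^2\varepsilon\le1,\qquad|F(z)|\le|z|+\tfrac18|z|^2\le6+\tfrac16|z|^2.\tag{A.3}
$$

**Step 2: The density of a transcript.** Given $(U,S)$, the vector $W'$ is Gaussian. Each answer, given the earlier ones, then has the same conditional law as if the directions had been fixed in advance. So wherever $VS^2V^\top$ is invertible, the conditional density of the transcript at $y$ is the $\mathcal N(VU',VS^2V^\top)$ density at $y$, with $V=V(y)$.

Fix $y$, regard $V=V(y)$ as deterministic, and let $\mathcal C=\{VS^2V^\top\succeq\frac\kappa2I\}$. Let $\rho(y)$ be the value at $y$ of the continuous density of $\mathbb P(VW'\in\cdot\,,\mathcal C)$. Averaging over $(U,S)$ shows that the law of the transcript dominates $\rho(y)\,dy$. Hence
$$
d_{\rm TV}\le\mathbb E\big(1-\rho(y)/\varphi(y)\big)_+,\tag{A.4}
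$$
where $y$ is the Gaussian transcript. Fourier inversion of the density tilted by $e^{\langle y,\cdot\rangle}$ gives
$$
\frac{\rho(y)}{\varphi(y)}=\int_{\mathbb R^M}e^{-z\cdot z/2}\,\mathbb E\big[\mathbf 1_{\mathcal C}e^{z\cdot W'}\big]\varphi(\tau)\,d\tau,\qquad z=V^\top(y+\mathrm i\tau).\tag{A.5}
$$

**Step 3: Large frequencies.** Suppose that $y$ is admissible, $|y|^2\le C_1m$ and $\|V^\top y\|_\infty\le a$. Let $R=c_1/(2\sqrt\ell)$, so that $z\in\mathcal D^n$ when $|\tau|\le R$. We have $|e^{-z\cdot z/2}|\varphi(\tau)\le1$, and $\mathbb Ee^{2\Re z\cdot W'}\le e^{Cm}$ by (A.3).

Integrating out $G$ gives
$$
\big|\mathbb E[\mathbf 1_{\mathcal C}e^{z\cdot W'}]\big|\le e^{-\kappa|\tau|^2/4}\,\mathbb Ee^{\Re z\cdot W'} .
$$
So the region $|\tau|>R$ contributes at most $e^{Cm-\kappa R^2/8}(8\pi/\kappa)^{M/2}$ to (A.5). On $|\tau|\le R$, Cauchy–Schwarz and Lemma 2.1 show that removing $\mathbf 1_{\mathcal C}$ costs at most $(2R)^Me^{Cm}(Me^{-\kappa/(8\ell)})^{1/2}$.

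By (A.1), both errors are at most $e^{Cm-c\kappa/\ell}\le1/n$. Thus
$$
\frac{\rho(y)}{\varphi(y)}=\int_{|\tau|\le R}e^{F(z)}\varphi(\tau)\,d\tau+O(1/n).\tag{A.6}
$$

**Step 4: Brownian embedding.** Let $B_j$ be independent complex Brownian motions on $[0,1]$, with independent standard real and imaginary parts. Give the scheme the answers $y_j=\Re B_j(1)$, which produces the Gaussian transcript, and put $\tau_j=\Im B_j(1)$. Run $B_j$ during the time interval $[j-1,j]$ and define
$$
Z_t=\sum_{l<j}v_lB_l(1)+v_jB_j(t-j+1),\qquad j-1\le t\le j .
$$
The direction $v_j$ is known at time $j-1$, and $Z_M=z$.

Let $\mathcal A$ be the event that the transcript is admissible and
$$
\sum_{j\le n\ell}\sup(\Re B_j)^2\le C_1m,\qquad\sup_t\|\Re Z_t\|_\infty<a .
$$
Let $\mathcal A'=\{\sum_{j\le n\ell}\sup(\Im B_j)^2\le C_2m\}$. The event $\mathcal A$ depends only on the real parts, and $\mathcal A'$ only on the imaginary parts.

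While the leverages stay below $\ell$, each coordinate of $\Re Z$ and $\Im Z$ is a martingale with quadratic variation at most $\ell$. Also $\mathbb E\exp(\frac14\sup(\Re B_j)^2)<\infty$. For $C_1$ large, we obtain
$$
\mathbb P(\mathcal A^c)\le\mathbb P(\text{not admissible})+C/n,\qquad\mathbb P(\mathcal A'^c)\le e^{(C-C_2/4)m}.
$$

Write $\mathbb E'$ for expectation over the imaginary parts. On $\mathcal A$, (A.3) and Cauchy–Schwarz give
$$
\mathbb E'\big[|e^{F(z)}|;\ |\tau|\le R,\ \mathcal A'^c\big]\le e^{6+C_1m/6}\,3^{M/4}\,\mathbb P(\mathcal A'^c)^{1/2}\le1/n
$$
for $C_2$ large. On $\mathcal A\cap\mathcal A'$ we have $|\tau|\le R$ by (A.1). Hence (A.6) becomes
$$
\rho(y)/\varphi(y)=\mathbb E'\big[e^{F(Z_M)}\mathbf 1_{\mathcal A'}\big]+O(1/n)\qquad\text{on }\mathcal A.\tag{A.7}
$$

Let $\theta$ be the first time at which one of the following occurs:

- the scheme stops;
- the next direction would raise a leverage above $\ell$;
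- $\|\Re Z_t\|_\infty=a$;
- the sum over $j$ of the running maxima of $|B_j|^2$ reaches $2(C_1+C_2)m$.

On $\mathcal A\cap\mathcal A'$ we have $\theta=M$. For $t\le\theta$ we have $|Z_t|^2\le Cm$, so $\|Z_t\|_\infty^2\le Cm\ell\le c_1^2$ and $Z_t\in\mathcal D^n$.

Because $F$ is holomorphic, Itô's formula for $F(Z_t)$ has no drift. So $X=F(Z_\theta)$ is the terminal value of a martingale started at zero. Its real and imaginary parts both have quadratic variation
$$
Q=\int_0^\theta|v_{\lceil t\rceil}\cdot g_t|^2\,dt,\qquad g_t=\nabla F(Z_t).
$$

**Step 5: The quadratic variation.** Let $\Xi=1+a^{-1}\sup_{t\le\theta}\|Z_t\|_\infty$. The martingale tail bound gives $\mathbb P(\Xi>1+w)\le4n^{1-25w^2}$, so $\mathbb Ee^{\Xi^2}\le C$. By (A.2),
$$
|g_t-g_{t'}|\le\eta\,|Z_t-Z_{t'}|\quad(t,t'\le\theta),\qquad\eta=C(a\Xi)^\omega .
$$

For $t\in(j-1,j]$, write $g_t=g_0+(g_t-g_{j-1})+(g_{j-1}-g_0)$. Up to a factor of three, we may bound the contributions of these terms to $Q$ separately. The first contributes at most $|g_0|^2$, by Bessel's inequality. The second contributes at most $C\eta^2m$, by the definition of $\theta$.

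For the third, use the binary expansion of $j-1$ to split $[0,j-1]$ into at most $CL$ dyadic intervals with integer endpoints. Cauchy–Schwarz, followed by Bessel's inequality for each interval, gives
$$
\sum_{j\le\lceil\theta\rceil}|v_j\cdot(g_{j-1}-g_0)|^2
\le CL\sum_{[p,p']}\sum_j|v_j\cdot(g_{p'}-g_p)|^2
\le CL\eta^2\sum_{[p,p']}|Z_{p'}-Z_p|^2 .
$$
The sums run over such dyadic intervals $[p,p']\subset[0,\theta]$. Increments of $Z$ over intervals of the same length are orthogonal, so each of the at most $CL$ lengths contributes at most $Cm$. These bounds hold pathwise. Using (A.1) and (A.3), we get
$$
Q\le CL^2\varepsilon+CL^2\eta^2m\le CL^4\varepsilon\,\Xi^2 .
$$

**Step 6: Conclusion.** We have $\mathbb E|X|^2=2\mathbb EQ\le CL^4\varepsilon$. The exponential supermartingale and Cauchy–Schwarz give $\mathbb Ee^{2\Re X}\le(\mathbb Ee^{8Q})^{1/2}\le C$. Since $|e^X-1|\le|X|(1+e^{\Re X})$, it follows that $\mathbb E|e^X-1|\le CL^2\sqrt\varepsilon$. By (A.4) and (A.7),
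$$
d_{\rm TV}\le\mathbb P(\mathcal A^c)+\mathbb P(\mathcal A'^c)+\mathbb E|e^X-1|+C/n .
$$
This proves the theorem. ∎

## B Proofs of Section 5

From now on $n=\prod_in_i$ and $L=\log N$. Since the signal is deterministic, a scheme for $T$ is a scheme for $W$.

### B.1 Splitting the noise

**Lemma B.1.** *Under Assumptions 1 and 2, $W$ can be coupled with an array satisfying (4.1) and $\mathbb ES^2\succeq cL^{-3}I$, so that the two agree with probability at least $1-e^{-cL^2}$.*

*Proof.* Suppose the law dominates $c$ times Lebesgue measure on $[w_0-\delta,w_0+\delta]$. For large $N$, the law $\mathcal N(w_0,L^{-2})$ conditioned on this interval has density at most $L$. The noise law is therefore a mixture containing it with weight $c/L$.

Remove the conditioning. This changes the law, and its moments up to order four, by at most $e^{-cL^2}$. Take $(U,\sigma)=(w_0,1/L)$ on this component, and $\sigma=0$ on the rest. A union bound over the entries finishes the proof. ∎

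### B.2 Proof of Theorem 5.1

Let $P$ project onto the measured space under Gaussian noise. By isotropy, a diagonal entry $P_{II}$ has the law of $|P(\zeta_1\otimes\dots\otimes\zeta_d)|^2$. Here $\zeta_i=O_ie_{I_i}$, and $(O_i)$ is Haar distributed on $\mathcal O$ and independent of $P$.

Each $\zeta_i$ is the sum of $\langle e_{I_i},x_i\rangle x_i$ and a rotation-invariant vector in $x_i^\perp$ of length at most one. For $p\ge2$, therefore,
$$
\|\langle v,\zeta_i\rangle\|_{L^p}\le\chi|v|,\qquad\chi=\max_j\|x_j\|_\infty+C\sqrt{p/N}.
$$
Minkowski's inequality in $L^{p/2}$ gives $\|\,|A\zeta_i|\,\|_{L^p}\le\chi|A|$ for every matrix $A$. Applying this in one mode at a time yields
$$
\|P_{II}^{1/2}\|_{L^p}\le\chi^d\sqrt M .
$$

Take $p=2dL$. By Markov's inequality and a union bound, with probability at least $1-N^{-d}$ all leverages are at most
$$
\ell=e^2\chi^{2d}M=MN^{-d+o(1)} .
$$
If $\ell>1$, the claim is trivial. Otherwise apply Theorem 4.1 and Lemma B.1, noting that $n\ell^{\alpha/2}\le N^{o(1)}(M/N^{d_\alpha})^{\alpha/2}$. ∎

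### B.3 Proof of Theorem 5.2

After removing the signal and rescaling, the answers are $\langle p_j,W\rangle+\sigma\xi_j$ for $j\le KN$, with $\xi_j$ standard Gaussian. Put $\ell=K(\mu/N)^{d-1}\sigma^{-2}$. We may assume $\ell\le1$.

Write each $\xi_j$ as a normalized sum of $\lceil1/\ell\rceil$ new standard Gaussian variables, and append these to $W$. Since $\mu\ge1$, the enlarged vector has at most $3N^d$ coordinates. It satisfies (4.1), with $\sigma_i=0$ on the tensor entries and $\sigma_i=1$ on the new coordinates.

Let $t$ be a combination of the enlarged measurement vectors, with coefficient vector $w$. Its part on the new coordinates has norm $\sigma|w|$. The $p_j$ within one contraction are orthonormal, so
$$
\sigma^2|w|^2\le|t|^2\le(K+1)|w|^2 .
$$
Each contraction involves a given tensor entry only once. Hence $\sum_jp_{j,I}^2\le\ell\sigma^2$, and every coordinate of $t$ has square at most $\ell\sigma^2|w|^2\le\ell|t|^2$. All transcripts are thus admissible with $\kappa=\sigma^2/(K+1)$, and Theorem 4.1 gives the bound. ∎

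### B.4 Proof of Proposition 5.3

After centering and rescaling, the contraction consists of $M\asymp N^k$ independent variables $Y_j$. Each is a normalized sum of $r\asymp N^{d-k}$ noise entries.

(1) By Lyapunov's theorem, $M^{-1/2}\sum_j(Y_j^3-\mathbb EY_j^3)$ converges to $\mathcal N(0,15)$ in both models. The mean of $M^{-1/2}\sum_jY_j^3$ is $\sqrt{M/r}$ times the third moment of the noise. It vanishes in the Gaussian model and is bounded away from zero in the other.

(2) Choose $\alpha'>\alpha$ with $k>d(1-2/\alpha')$. Take a standardized Student law with tail of order $t^{-\alpha'}$. For small $\delta>0$ we have $N^d(N^\delta\sqrt r)^{-\alpha'}\to\infty$. By Lévy's inequality for symmetric summands,
$$
\mathbb P(|Y_j|>N^\delta)\ge c\min\{1,\ r(N^\delta\sqrt r)^{-\alpha'}\}.
$$
So $\max_j|Y_j|>N^\delta$ w.h.p. In the Gaussian model this event has probability $o(1)$. ∎

## C Proof of Proposition 3.1

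The noise is Gaussian throughout this appendix. A net argument gives $\|W\|\le C\sqrt N$ w.h.p. On this event, the derivatives of $H_b$ up to order three are bounded by $C(1+b)$.

Fix $u\in\mathbb S$ with alignments $m_i=\langle u_i,x_i\rangle\in(0,1)$, and put $s=b\prod_im_i$. Rotating each $u_i$ to a basis vector shows the following.

- The value $H_b(u)$ is $\mathcal N(s,1/N)$.
- The gradient has covariance $I/N$. Its mean in mode $i$ has squared norm $s^2(1-m_i^2)/m_i^2$.
- The Hessian is $\Phi_0+D-H_b(u)I$. The symmetric matrix $\Phi_0$ has zero diagonal blocks and independent $\mathcal N(0,1/N)$ entries above them. For suitable unit tangent vectors $e_i$ in mode $i$,
$$
D=s\sum_{i\ne j}\frac{\sqrt{(1-m_i^2)(1-m_j^2)}}{m_im_j}\,e_ie_j^\top .
$$

The value, the gradient and $\Phi_0$ are independent. When $m=q(s)$, the identity $(1-q_i^2)/q_i^2=\gamma_i/s$ shows that $D$ equals
$$
D_s=\sum_{i\ne j}\sqrt{\gamma_i(s)\gamma_j(s)}\,e_ie_j^\top .
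$$

### C.1 The Hessian at a fixed point

**Lemma C.1.** *For $s\ge s_e$ and $\delta>0$, the largest eigenvalues of $\Phi_0$ and $\Phi_0+D_s$ are at most $\lambda_e+\delta$ with probability at least $1-e^{-cN}$.*

*Proof.* Restrict to unit tangent vectors $v$ with given $r_i=|v_i|$ and $t_i=\langle v_i,e_i\rangle$. On this set,
$$
|v_i\otimes v_j-v_i'\otimes v_j'|^2\le r_j^2|v_i-v_i'|^2+r_i^2|v_j-v_j'|^2 .
$$
Apply the Sudakov–Fernique inequality with the comparison process $2N^{-1/2}\sum_i\sqrt{1-r_i^2}\,\langle\xi_i,v_i\rangle$, where the $\xi_i$ are standard Gaussian vectors. Write $\gamma_i=\gamma_i(s_e)$, so that $c_i=\gamma_i(s_e+\gamma_i)$. Up to $o(1)$,
$$
\begin{aligned}
\mathbb E\sup v^\top\Phi_0v&\le2\sum_i\sqrt{c_i(1-r_i^2)(r_i^2-t_i^2)}\\
&\le\sum_i\big[\gamma_i(1-r_i^2)+(s_e+\gamma_i)(r_i^2-t_i^2)\big]=\lambda_e-\sum_i(s_e+\gamma_i)t_i^2 .
\end{aligned}
$$

By (3.1), $\sum_i\gamma_i/(s_e+2\gamma_i)=1$. Since $\gamma_i(s)\le\gamma_i$, Cauchy–Schwarz gives
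$$
v^\top D_sv\le\Big(\sum_i\sqrt{\gamma_i}\,|t_i|\Big)^2-\sum_i\gamma_it_i^2\le\sum_i(s_e+\gamma_i)t_i^2 .
$$
Now use Gaussian concentration on a finite grid of values of $(r,t)$. The bound $\|\Phi_0\|\le C$, which holds with probability $1-e^{-cN}$, extends the estimate to all $v$. ∎

By [20, Section 5.2], the spectral measure of $\Phi_0$ converges to a law $\nu$. Its Stieltjes transform is $g=\sum_ig_i$, where $g_i^2-(g+z)g_i-c_i=0$ and $g_i(z)\to0$ as $z\to\infty$. By Lemma C.1, $\nu$ is supported in $(-\infty,\lambda_e]$.

Define $\mathcal L(z)=\int\log(z-t)\,d\nu(t)$ for $z>\lambda_e$. For large $z$, putting $s=z+g(z)$ gives $g_i=-\gamma_i(s)$ and $z=\lambda(s)$. By analyticity,
$$
\mathcal L'(\lambda(s))=\sum_i\gamma_i(s)\qquad(s>s_e).\tag{C.1}
$$

We also need the bound
$$
\big(\mathbb E\det(zI-\Phi_0-D)^2\big)^{1/2}\le e^{N\mathcal L(z)+o(N)},\tag{C.2}
$$
uniformly for $z$ in compact subsets of $(\lambda_e,\infty)$ and $D$ of bounded norm and rank.

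To prove it, bound $\log|t|$ by the Lipschitz function $f(t)=\log\max(|t|,\delta)$, where $\delta<z-\lambda_e$. The trace of $f(zI-\Phi_0-D)$ is an $O(1)$-Lipschitz function of the underlying standard Gaussians. Its exponential moments are therefore determined by its mean up to constant factors. Removing $D$ changes the trace by $O(1)$, so the mean is $N\mathcal L(z)+o(N)$.

### C.2 Locating the stationary points

Fix $s_0\in(s_e,s_\beta)$ and put $\Delta=(\lambda(s_\beta)-\lambda_e)/2$. Let $\mathcal R_b$ be the set of $u\in\mathbb S$ with all $m_i>0$, $b\prod_im_i\ge s_0$ and $H_b(u)\ge\lambda(s_0)$.

**Lemma C.2.** *Fix $b\ge\beta$ and $\epsilon>0$. W.h.p., every stationary point of $H_b$ in $\mathcal R_b$ has $(m,H_b)$ within $\epsilon$ of $(q(s_b),\lambda(s_b))$, and its Hessian is at most $-\Delta I$.*

*Proof.* We may restrict the value $z$ to $[\lambda(s_0),b+C]$. Apply the Kac–Rice formula [2, Chapter 6], using (C.2) and the densities above. The expected number of stationary points with $(m,z)$ in a closed subset of this region is at most $\exp(N\sup\Sigma+o(N))$, where
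$$
\Sigma(m,z)=\sum_i\Big[\frac{c_i}2\Big(1+\log\frac{1-m_i^2}{c_i}\Big)-\frac{s^2(1-m_i^2)}{2m_i^2}\Big]-\frac{(z-s)^2}2+\mathcal L(z)
$$
and $s=b\prod_im_i$.

Treat $s$ as a free variable. Each bracket is strictly concave in $m_i^2$ and is maximized at $m_i=q_i(s)$. Call the resulting upper bound $\bar\Sigma(s,z)$. By the envelope theorem,
$$
\partial_s\bar\Sigma=-\sum_i\gamma_i(s)+z-s=z-\lambda(s).
$$
So on $s>s_e$, the unique maximum in $s$ occurs where $\lambda(s)=z$. Along this curve, $\partial_z\bar\Sigma=0$ by (C.1). Hence $\bar\Sigma$ is constant on the curve.

As $s\to\infty$ we have $1-q_i^2\sim c_i/s^2$, $\lambda(s)-s\to0$ and $\mathcal L(\lambda(s))-\log s\to0$. The constant is therefore zero.

Thus $\Sigma\le0$, with equality only if $m=q(s)$ and $z=\lambda(s)$. Combined with $s=b\prod_im_i$, this forces $s=s_b$. Upper semicontinuity and Markov's inequality give the first claim.

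For the second, we may take $\epsilon$ small. Given $(m,z)$ in this neighborhood, Lemma C.1 shows that the Hessian bound fails with probability at most $e^{-cN}$. By Cauchy–Schwarz in the Kac–Rice formula, (C.2) and $\Sigma\le0$, the expected number of exceptions is exponentially small. ∎

### C.3 Continuation

We have $H_b/b=\prod_i\langle u_i,x_i\rangle+O(1/b)$ in $C^3$. For a large constant $b_0$, the function $H_{b_0}$ is thus strongly concave on a ball around $x$ whose radius does not depend on $b_0$. It has exactly one stationary point there, at distance $O(1/b_0)$ from $x$. Gradient ascent from $x$ with a small step converges to this point geometrically.

This point lies in $\mathcal R_{b_0}$. Since $q_i(s_b)\to1$ as $b\to\infty$, Lemma C.2 shows that it is the only stationary point in $\mathcal R_{b_0}$.

Taylor's formula and the implicit function theorem give constants $h,r,c,C$ with the following properties. Let $b\in[\beta,b_0]$, and let $u$ be a stationary point of $H_b$ with Hessian at most $-\Delta I$.

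- On the ball of radius $r$ around $u$, the map $\mathcal G_b$ multiplies the distance to $u$ by at most $1-c$. In particular, the ball contains no other stationary point.
- For $|b'-b|\le c$, the function $H_{b'}$ has a stationary point within $C|b'-b|$ of $u$.

Choose a sufficiently fine grid $b_0>\dots>b_J=\beta$, independent of $N$. Apply Lemma C.2 with a small $\epsilon$ at every grid point. Each stationary point in $\mathcal R_{b_j}$ then continues, at either neighboring grid value, to a stationary point in the corresponding region at distance less than $r/3$. Distinct points stay distinct.

By induction, each $\mathcal R_{b_j}$ contains exactly one stationary point. Each stage of the iteration after the first starts within distance $r$ of its target. The three claims of Proposition 3.1 follow. ∎

## D Proofs of Section 6

### D.1 Proof of Theorem 6.1

By Lemma B.1, we may assume $W=U+SG$ with $\mathbb ES^2\succeq\kappa I$ and $\kappa=cL^{-3}$. Steps 1–4 also apply to Gaussian noise, with $U=0$ and $S=I$.

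**Step 1: A certificate.** Consider the following isotropic scheme.

1. Compute $\hat u$, and apply $\mathcal G_\beta$ another $\lceil L^5\rceil$ times to obtain $\tilde u$.
2. Run $\lceil L^2\rceil$ Lanczos steps on $\operatorname{Hess}H(\tilde u)$ from a Gaussian tangent vector.
3. Read all contractions of order $k$ against $\tilde u$.

It makes $N^{k+o(1)}$ measurements. Since $k<d_\alpha$, Theorem 5.1 shows that its transcripts for $T$ and $T^G$ are at distance $o(1)$.

Under Gaussian noise, Proposition 3.1 and $\mathcal O$-invariance show that w.h.p.
$$
|\hat u-\tilde u|\le e^{-cL^2},\qquad|\operatorname{grad}H(\tilde u)|\le e^{-cL^5},\qquad\max_i\|\tilde u_i\|_\infty\le N^{-2/5}.
$$
Moreover, the Rayleigh quotients on the Krylov space lie in $[-C,-\Delta/2]$, and the value and alignments of $\tilde u$ are close to their limits. These are all properties of the transcript, so they also hold w.h.p. for $T$.

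Apply Lemma 2.2 conditionally on $T$. Its relative error is $O(L^{-2})$. It follows first that $\mu_+-\mu_-\le2C$, and then that the spectrum of $\operatorname{Hess}H(\tilde u)$ lies in $[-2C,-\Delta/3]$.

By Markov's inequality, $|T|\le N^{d/2}$ w.h.p. The derivatives of $H$ of any fixed order are then $O(N^{d/2})$. Hence $\operatorname{Hess}H\preceq-\frac\Delta4I$ on the ball of radius $N^{-d}$ around $\tilde u$. This ball contains exactly one stationary point. It is $u_*$, and
$$
|u_*-\tilde u|\le Ce^{-cL^5}.\tag{D.1}
$$
This proves part 1. Below we work on the event just described.

**Step 2: Stability of the selection.** Put $\varrho=e^{-L^4}$, and let $|T'-T|\le\varrho$. Each gradient step is $N^C$-Lipschitz in the point and the tensor. Since $\hat u$ uses $O(L^2)$ steps,
$$
|\hat u(T')-\hat u(T)|\le e^{CL^3}\varrho .
$$
The objective for $T'$ is still strongly concave on the ball of Step 1. Its stationary point there is within $C\varrho$ of $u_*(T)$, so it equals $u_*(T')$. By the implicit function theorem, $u_*$ is smooth on this neighborhood of $T$, with first and second derivatives bounded by $N^C$.

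**Step 3: Nondegenerate coordinates.** Let $\pi_i$ project onto $x_i^\perp$. For a tensor $Y$ and $A\subset[d]$, let $Y_A(u)$ be $Y$ contracted with the $u_i$, $i\notin A$, and restricted to $\bigotimes_{i\in A}x_i^\perp$. Define
$$
J_uY=(Y_A(u))_{|A|\le k},\qquad\Psi(T,u)=\Big((\pi_iu_i)_i,\ (T_A(u))_{|A|\le k,\ |A|\ne1}\Big),
$$
and put $\Psi(T)=\Psi(T,u_*(T))$. Both maps take values in the same Euclidean space, of dimension at most $n$.

At $u=u_*$ the alignments are bounded below. So the decomposition $\mathbb R^{n_i}=\mathbb Ru_i\oplus x_i^\perp$ is well conditioned, and $J_uJ_u^\top\succeq cI$. The vector $\pi_iu_i$ determines $u_i$, and (1.2) gives $T_{\{i\}}(u)=\lambda_*\pi_iu_i$. Hence $\mathcal J_k(T)$ is a fixed measurable function of $\Psi(T)$. It suffices to compare the laws of $\Psi$.

The derivative of $u_*$ in the direction $Y$ is $\dot u=-(\operatorname{Hess}H)^{-1}\operatorname{grad}Y(u)$, where
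$$
\pi_i\operatorname{grad}_iY(u)=Y_{\{i\}}(u)-Y_\emptyset(u)\,\pi_iu_i .
$$
The components of $D\Psi[Y]$ are $Y_\emptyset(u)$, the vectors $\pi_i\dot u_i$, and $Y_A(u)+D_uT_A[\dot u]$ for $2\le|A|\le k$. The map $\pi_i:u_i^\perp\to x_i^\perp$ has a bounded inverse. Reading the components in this order shows that $D\Psi=BJ_u$, where $B$ is block triangular and $\|B^{-1}\|\le N^C$.

The row space of $J_u$ is the orthogonal sum
$$
\bigoplus_{|A|\le k}\Big(\bigotimes_{i\in A}u_i^\perp\Big)\otimes\Big(\bigotimes_{i\notin A}u_i\Big).
$$
Since $k<d/2$ and $d\ge3$, we have $d-k\ge2$. If $\max_i\|u_i\|_\infty\le N^{-1/3}$, the leverages of this space are therefore at most $2^dN^{-4/3}$.

Apply Lemma 2.1 on a $1/N$-net of such points $u$. The net has $e^{CNL}$ elements, and the failure probability at each is at most $ne^{-c\kappa N^{4/3}}$. The projection onto the displayed space is $C$-Lipschitz in $u$. So w.h.p., simultaneously for all such $u$, the compression of $S^2$ to this space is at least $\kappa/4$. In particular this holds at $u_*$, which gives
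$$
D\Psi\,S^2\,D\Psi^\top\succeq N^{-C}I.\tag{D.2}
$$
By Step 2, (D.2) holds throughout the $\varrho$-neighborhood of $T$, after enlarging $C$.

**Step 4: Smoothness of the law.** Let $\zeta$ be an independent standard Gaussian vector in the target space of $\Psi$. We claim that
$$
d_{\rm TV}\big(\Psi(T),\ \Psi(T)+\varrho^3\zeta\big)\to0.\tag{D.3}
$$

Put $\eta=\varrho^2$ and write $G=\sqrt{1-\eta^2}\,G'+\eta G^\circ$, with $G'$ and $G^\circ$ independent standard Gaussians. Then $W=W^\circ+\eta SG^\circ$, where $(W^\circ,S)$ is independent of $G^\circ$. Regard $\Psi$ as a function of the noise, and define
$$
f(\xi)=\eta^{-1}\big(\Psi(W^\circ+\eta S\xi)-\Psi(W^\circ)\big),\qquad|\xi|\le2n .
$$
We have $|G^\circ|\le n$ w.h.p., and $3n\eta\le\varrho$. By Steps 2 and 3, w.h.p. over $(W^\circ,S)$, the matrix $A=Df(0)$ satisfies $AA^\top\succeq N^{-C}I$, and $\|D^2f\|\le\eta N^C$ on the ball.

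Fix such a pair $(W^\circ,S)$, and set
$$
\Theta(\xi)=\xi+A^\top(AA^\top)^{-1}\big(f(\xi)-A\xi\big).
$$
Then $f=A\Theta$, and $\Theta$ is within $\eta N^C$ of the identity in $C^1$ on the ball. Since $\eta$ is smaller than every negative power of $N$, the map $\Theta$ is injective there. Both $\det D\Theta(\xi)$ and $\varphi(\Theta(\xi))/\varphi(\xi)$ are $1+o(1)$ uniformly. A change of variables shows that $\Theta(G^\circ)$ is within $o(1)$ of $G^\circ$ in total variation.

The conditional law of $\Psi(T)$ is therefore within $o(1)$ of a Gaussian law with covariance $\eta^2AA^\top\succeq\varrho^4N^{-C}I$. A shift by $\varrho^3\zeta$ changes this Gaussian law by at most $\varrho N^C|\zeta|$. This proves (D.3).

**Step 5: Comparison.** The vector $\Psi(T,\tilde u)$ is a function of the transcript of Step 1. By (D.1), w.h.p. it differs from $\Psi(T)$ by at most $N^Ce^{-cL^5}=o(\varrho^3)$. Together with (D.3), this gives
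$$
d_{\rm TV}\big(\Psi(T),\ \Psi(T,\tilde u)+\varrho^3\zeta\big)\to0 .
$$
The same holds for $T^G$. The two transcripts are at distance $o(1)$, so part 2 follows from the triangle inequality.

**Step 6: The global maximizer.** Sawhney and Sellke [19, Theorem 1.5] show that, with $2d$ moments, the ground state energy of the pure spherical $d$-spin model has the Gaussian limit. Up to a constant factor, $W$ is a block of such a symmetric disorder tensor in dimension $N$. Polarization gives $\|W\|\le C_d\sqrt N$ w.h.p.

Hence $H/\beta=\prod_i\langle u_i,x_i\rangle+O(1/\beta)$ in $C^2$. For large $\beta$, every global maximizer lies, up to signs, in a fixed small ball around $x$ on which $H$ is strongly concave. By part 1 and $q_i(s_\beta)\to1$ as $\beta\to\infty$, the stationary point $u_*$ lies in the same ball. It is therefore the maximizer. ∎

### D.2 Proof of Corollary 6.2

(1) The selection satisfies $u_*(O\cdot T)=Ou_*(T)$ for $O\in\mathcal O$, and the law of $T^G$ is invariant under $\mathcal O$. This gives the statement for Gaussian noise. Theorem 6.1 with $k=1$ transfers it.

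(2) Take $k=2$, which is less than $d/2$ when $d\ge5$.

(3) We may assume $\epsilon<1$. In Step 1 above, take $k=1$ and use $\lceil N^{1/2-\epsilon/3}\rceil$ Lanczos steps. The scheme makes $O(N^{3/2-\epsilon/3})$ measurements. By Theorem 5.1, the two models can be coupled so that their transcripts agree w.h.p.

In each model, the eigenvalue in question is $\lambda_*$ plus the largest eigenvalue of $\operatorname{Hess}H(u_*)$. By Lemma 2.2 and (D.1), the transcript determines it up to an error $O(L^2N^{-1+2\epsilon/3})=o(N^{-1+\epsilon})$. ∎
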